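# When Can Projection Observations Certify That a Robust Decision Is Unidentifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision certificate that stays silent may need more data, or the available measurements may be unable to determine the decision. We ask when finite data can tell these cases apart, for mean-plus-standard-deviation decisions observed through Gaussian projections. For any spanning query set, we show that nonidentifiability can always be certified exactly when the decision margin alone bounds the sample budget. We then classify all designs made of the coordinates and a graph of pair sums. The property holds if and only if every block of the graph is a clique or a cycle. The optimal budget at margin $\Delta$ then has order $\Delta^{-2}$, $\Delta^{-4}$ or $\Delta^{-8}$, according to the block types. Every other graph has a strictly unidentifiable instance that no correct procedure can recognize, even with unlimited data. For those graphs, certification at a fixed margin costs order $\lambda^{-2}$ observations when the covariance eigenvalues are at least $\lambda$. Almost every unstructured query set avoids this obstruction.

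## 1 Introduction

An experimenter who sees only scalar projections of a latent Gaussian vector may never learn its covariance. Ahadi and Paynabar (2026) show that the decision with the smallest mean-plus-standard-deviation risk can nevertheless be identified. Their certificate eventually returns that decision whenever a population margin is positive. They also warn that an unresolved outcome is not evidence that the decision is unidentifiable.

We keep their observation law, risk and margin, and take up the question behind that warning. Can the experimenter ever stop with a proof that no amount of sampling at the available queries will identify the decision? A closely related question is whether silence after a known number of observations implies that the margin is small or negative.

The two questions have the same answer, and it depends on the query set (Theorem 1). We determine it for every design consisting of all coordinates and some pair sums. Represent the queried pairs as the edges of a graph. Theorems 2 and 3 give the following classification, with lower bounds valid for all adaptive procedures.

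| Query graph | Optimal budget at margin $\Delta$ | Nonidentifiability always certifiable |
|---|---|---|
| No edges | $\Delta^{-2}\log(1/\delta)$ | Yes |
| Some edge, all blocks cliques | $\Delta^{-4}\log(1/\delta)$ | Yes |
| All blocks cliques or cycles, not all cliques | $\Delta^{-8}\log(1/\delta)$ | Yes |
| Any other graph | Infinite | No |

The last row includes every design in dimension at least four that omits exactly one pair sum. In contrast, randomly oriented queries that span the space have a polynomial budget with probability one (Theorem 4).

## 2 Related work

Ahadi and Paynabar (2026) derive the risk from the moment ambiguity set of Delage and Ye (2010). Their sufficient budgets depend on the true model through a local modulus or an outer confidence set. Their abstention theorem prevents a correct procedure from returning a decision at an unidentifiable model. It does not address whether the procedure can report the reason.

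For pair-sum designs, the indistinguishable covariances are the positive semidefinite completions of a partial matrix. Drusvyatskiy et al. (2015) study the geometry of the completable data, and Barrett et al. (1993) describe these data for a cycle. The closest work is by Tanigawa (2017). He shows that the singularity degree is zero for edgeless graphs, at most one exactly for chordal graphs, and two for cycles of length at least four. With the error bound of Sturm (2000), these degrees suggest the exponents $2,4,8$, and our cycle lower bound perturbs his example.

Those error bounds are one-sided, and their constants depend on the partial matrix. We need two-sided bounds that are uniform over partial matrices, and the resulting classification is different. The graph $K_4$ minus an edge is chordal but has infinite budget, while a long cycle has finite budget.

Discontinuity of semidefinite values without strict feasibility is known (Cheung and Wolkowicz, 2014). Weis (2014) relates continuity of maximum-entropy inference to openness of a measurement map. Generic regularity results treat generic right-hand sides (Alizadeh et al., 1997) or unrestricted measurement matrices (Jiang and Sturmfels, 2021). Here the measurements have rank one, and all right-hand sides must be covered together.

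Several tools are borrowed. The excluded-contraction description of our graph class is due to Kamiński et al. (2018). Passing from a modulus to a statistical rate follows Donoho and Liu (1991), and the limiting impossibility argument follows Bahadur and Savage (1956). The differentiation step for generic queries is modeled on Connelly (2005).

## 3 Model and objective

We identify actions with their feature vectors. Let $S$ be a finite set of unit vectors spanning $\mathbb R^M$, with $M\ge2$. In each round the learner chooses $q\in S$, possibly adaptively, and observes $q^\top\xi$ for a fresh $\xi\sim\mathcal N(\mu,\Sigma)$. The decision set $\mathcal X$ is finite, has at least two elements, and lies in the unit $\ell_1$ ball. For $\theta=(\mu,\Sigma)$, the risk is
$$
R_\theta(x)=x^\top\mu+\sigma_\Sigma(x),\qquad \sigma_\Sigma(x)=\sqrt{x^\top\Sigma x}.
$$

Write $\Phi(\Sigma)=(q^\top\Sigma q)_{q\in S}$. The model class is $\Theta=\mathbb R^M\times\mathcal K$, where
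$$
\mathcal K=\{\Sigma\succeq0:\Phi(\Sigma)\in[1/4,4]^S\}.
$$
Because $S$ spans, $\mathcal K$ is compact and the mean is identified. For $v\in V=\Phi(\mathcal K)$, define the covariance fiber and its worst contrast by
$$
F(v)=\{\Sigma\succeq0:\Phi(\Sigma)=v\},\qquad
\Gamma_{xz}(v)=\min_{\Sigma\in F(v)}[\sigma_\Sigma(z)-\sigma_\Sigma(x)].
$$
The margin of Ahadi and Paynabar, and its best value over decisions, are
$$
\Delta_S(x;\theta)=\min_{z\in\mathcal X\setminus\{x\}}\bigl[(z-x)^\top\mu+\Gamma_{xz}(\Phi(\Sigma))\bigr],
\qquad
\Delta_S(\theta)=\max_{x\in\mathcal X}\Delta_S(x;\theta).
$$
If $\Delta_S(\theta)>0$, one decision is uniquely optimal on the whole fiber. If $\Delta_S(\theta)<0$, every decision is strictly beaten somewhere in the fiber, and we call the instance *unidentifiable*.

A procedure may return a decision, the verdict $\mathsf U$ (unidentifiable), or $\bot$ (unresolved). Sampling forever counts as $\bot$. It errs if it returns a nonoptimal decision, or returns $\mathsf U$ when $\Delta_S(\theta)\ge0$. It is *$\delta$-correct* if its error probability is at most $\delta$ throughout $\Theta$. We always take $0<\delta\le1/4$.

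A procedure *resolves* an instance by returning the optimum when $\Delta_S(\theta)>0$, or $\mathsf U$ when $\Delta_S(\theta)<0$. The *budget* $N_S(\Delta,\delta;\lambda)$ is the least $N$ with the following property. For every $\mathcal X$, some $\delta$-correct procedure resolves each model satisfying
$$
|\Delta_S(\theta)|\ge\Delta,\qquad \Sigma\succeq\lambda I
$$
within $N$ observations, with probability at least $1-\delta$. The budget is infinite if there is no such $N$. We omit $\lambda$ when it is zero.

The constants $c,C$ are positive and absolute, while $c_S,C_S$ may depend on $S$. Their values may change between occurrences. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_{\max}$ is the largest absolute entry.

## 4 Stability of projection fibers

### 4.1 A modulus and a graph condition

Data locate $v$ only approximately. The effect on the margin is measured by
$$
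\omega_S(\epsilon)=\sup\bigl\{|\Gamma_{xz}(v)-\Gamma_{xz}(v')|:\ \|x\|_1,\|z\|_1\le1,\ \ v,v'\in V,\ \ \|v-v'\|_\infty\le\epsilon\bigr\}.
$$
For a graph $G$ on $\{1,\dots,M\}$, let
$$
S_G=\{e_1,\dots,e_M\}\cup\{(e_i+e_j)/\sqrt2: ij\text{ is an edge of }G\}.
$$
These queries identify the diagonal of $\Sigma$ and its entries on edges.

A *block* is a maximal connected subgraph with no cut vertex of its own. A graph is a *clique-cactus* if each block is a clique or a cycle. For such a graph, set $p(G)=2$ if there are no edges, $p(G)=4$ if there is an edge and all blocks are cliques, and $p(G)=8$ otherwise.

**Proposition 1 (Uniform stability).** *If $G$ is a clique-cactus, $p=p(G)$ and $0<\epsilon\le1/4$, then*
$$
\tfrac15\,\epsilon^{2/p}\le\omega_{S_G}(\epsilon)\le CM^{3/2}\epsilon^{2/p}.
$$

**Proof.** See Appendix A.1.

### 4.2 A four-variable obstruction

Query every pair among four variables except $\{3,4\}$. For independent standard normals $g_1,g_2$, let
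$$
\xi_1=\sqrt{1-s^2}\,g_1+sg_2,\qquad \xi_2=\sqrt{1-s^2}\,g_1-sg_2,\qquad \xi_3=\xi_4=g_2.
$$
For every $s>0$, the queried moments force $\xi_3=\xi_4=(\xi_1-\xi_2)/(2s)$. Splitting an investment between variables 3 and 4 then cannot reduce its variance. At $s=0$, the queried moments place no restriction on the correlation of these variables. The next result places this jump in every graph outside the clique-cactus class.

**Proposition 2 (Instability).** *Suppose $G$ is not a clique-cactus. There are nonadjacent vertices $k,l$ for which the following holds, with*
$$
x=e_k,\qquad z=(e_k+e_l)/2,\qquad \mu=0.3e_l.
$$
*For $\lambda\ge0$ and $100M\sqrt{2\lambda}\le s\le1/4$, there are correlation matrices $\Sigma^\pm_{s,\lambda}\in\mathcal K$, continuous in $(s,\lambda)$, such that:*

1. *$\Sigma^\pm_{s,\lambda}\succeq\lambda I$ and $\|\Phi(\Sigma^+_{s,\lambda})-\Phi(\Sigma^-_{s,\lambda})\|_\infty\le2s^2$.*
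2. *The contrast $R(z)-R(x)$ is above $0.1$ at $\Sigma^+_{s,\lambda}$ and below $-0.1$ at $\Sigma^-_{s,\lambda}$.*
3. *If $s>0$, the contrast is above $0.1$ on the entire fiber of $\Sigma^+_{s,\lambda}$.*

**Proof.** See Appendix A.2.

The two constructions also settle a question about matrices alone.

**Corollary 1 (Continuous completion).** *There is a continuous rule assigning a completion to every completable partial correlation matrix on $G$ if and only if $G$ is a clique-cactus.*

**Proof.** See Appendix A.3.

### 4.3 Queries in general position

**Proposition 3 (Generic stability).** *Fix $m\ge M$. For almost every set $S$ of $m$ unit vectors, $\omega_S(\epsilon)\le C_S\epsilon^{1/4}$ for all $0<\epsilon\le1$.*

**Proof.** See Appendix A.4.

## 5 A confidence-set certificate of nonidentifiability

Given $0<\epsilon\le1$, sample each query $\lceil C\epsilon^{-2}\log(4|S|/\delta)\rceil$ times. Let $\mathcal C\subseteq\Theta$ contain the models whose query means and variances all lie within $\epsilon/2$ of their sample values. Gaussian and chi-square tail bounds show that $\mathcal C$ contains the true model $\theta^\star$ with probability at least $1-\delta$.

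If $\mathcal C$ is empty, return $\bot$. Otherwise:

- Return $x$ if $\Delta_S(x;\theta)>0$ for every $\theta\in\mathcal C$.
- Return $\mathsf U$ if $\Delta_S(\theta)<0$ for every $\theta\in\mathcal C$.
- Return $\bot$ if neither test succeeds.

The first test is the certificate of Ahadi and Paynabar. The second requires a conflict inside every plausible fiber. Two plausible models with different optima do not suffice, since further sampling might separate them.

The rule makes no error when $\theta^\star\in\mathcal C$, so it is $\delta$-correct for every $S$. On that event, each $\theta\in\mathcal C$ satisfies
$$
|\Delta_S(x;\theta)-\Delta_S(x;\theta^\star)|
\le C_S\epsilon+\max_z|\Gamma_{xz}(v)-\Gamma_{xz}(v^\star)|
\le C_S\epsilon+\omega_S(\epsilon). \tag{1}
$$
Here $v,v^\star$ are the two vectors of query variances. The term $C_S\epsilon$ accounts for the mean, and $C_S=2$ suffices for graph designs. The rule resolves the instance once either bound in (1) is below $|\Delta_S(\theta^\star)|$ for all $x$ and all $\theta\in\mathcal C$.

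The margin need not be known in advance. One can run the rule with accuracies $2^{-j}$ and error levels $\delta/(2j^2)$ until it gives an answer.

## 6 Guarantees

The first theorem applies to every spanning query set.

**Theorem 1 (Certifiable nonidentifiability and uniform budgets).** *For any fixed $\delta$, the following are equivalent.*

*(a) Every $\Gamma_{xz}$ is continuous on $V$.*

*(b) $N_S(\Delta,\delta)<\infty$ for every $\Delta>0$.*

*(c) For every $\mathcal X$ and every unidentifiable model, some $\delta$-correct procedure returns $\mathsf U$ at that model with probability greater than $\delta$.*

*If they hold, there is a rational $p\ge2$, depending only on $S$, such that for all sufficiently small $\Delta$ and all $\delta\le1/4$,*
$$
c_S\Delta^{-p}\log(1/\delta)\le N_S(\Delta,\delta)\le C_S\Delta^{-p}\log(1/\delta).
$$

**Proof.** See Appendix A.5.

**Theorem 2 (Classification of pair-sum designs).** *The conditions of Theorem 1 hold for $S_G$ if and only if $G$ is a clique-cactus. In that case, with $p=p(G)$ and $0<\Delta\le1/24$,*
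$$
c\,\Delta^{-p}\log(1/\delta)\le N_{S_G}(\Delta,\delta)\le CM^{2+3p/2}\Delta^{-p}\log(M/\delta).
$$
*For every other graph, $N_{S_G}(\Delta,\delta)=\infty$ whenever $\Delta\le0.1$.*

**Proof.** See Appendix A.6.

The lower bounds use two decisions and require success only at positive margins. They therefore also apply to procedures that have no output $\mathsf U$.

**Theorem 3 (Permanent abstention and the cost of conditioning).** *Suppose $G$ is not a clique-cactus.*

*(a) There is a two-decision instance with $\Delta_{S_G}(\theta)<-0.1$ at which every $\delta$-correct procedure satisfies*
$$
\Pr_\theta(\text{output }\mathsf U)\le\delta,\qquad \Pr_\theta(\text{output }\bot)\ge1-2\delta,
$$
*with no limit on the number of observations.*

*(b) For $0<\Delta\le0.1$ and $0<\lambda\le10^{-6}M^{-2}$,*
$$
cM^{-4}\lambda^{-2}\log(1/\delta)\le N_{S_G}(\Delta,\delta;\lambda)\le C_{S_G}\Delta^{-4}\lambda^{-2}\log(1/\delta).
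$$

**Proof.** See Appendix A.6.

Both models in the lower bound of part (b) have covariance at least $\lambda I$. Excluding singular covariances therefore does not restore a uniform budget. At a fixed margin $\Delta\le0.1$, the cost of a graph design either stays bounded as $\lambda\downarrow0$ or grows exactly as $\lambda^{-2}$.

**Remark 1.** The 35-query design of Ahadi and Paynabar has graph $K_8$ minus an edge. Theorem 3 applies to it when all covariance entries are unknown. Their own example restricts the covariance to a block-diagonal family and is unaffected.

For this design, the jump does not need nearly perfect observed correlations. Take orthonormal $f_1,f_2,f_3$ and assign the Gram vector $f_2$ to both ends of the missing edge. Assign three other vertices
$$
f_1,\qquad f_3,\qquad \sqrt{1-s^2}\,(f_1+f_3)/\sqrt2+sf_2,
$$
and make the remaining coordinates independent. For small $s\ge0$, all observed correlations lie in $[0,1/\sqrt2]$. For $s>0$ they force both ends to be the same linear combination of these three vectors. At $s=0$ the missing correlation is unrestricted.

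**Theorem 4 (Random queries).** *Draw $m\ge M$ queries independently and uniformly from the unit sphere. With probability one, the conditions of Theorem 1 hold, with $p\le8$.*

**Proof.** See Appendix A.6.

## 7 Discussion and limitations

For a clique-cactus design, prolonged silence of the rule shows that the margin is close to zero. For any other graph, silence at any fixed budget is compatible with a margin above $0.1$ and with one below $-0.1$.

The graph condition can be checked before sampling. It also has a unique smallest repair by additional pair sums: complete each offending block to a clique. This leaves the vertex sets of the blocks unchanged. It is necessary because an offending block lies inside one block of any supergraph, and that block cannot be a cycle.

Adding a query can also make the budget infinite, as when a chord is added to a four-cycle. No information is lost. The new query identifies additional decisions, some through arbitrarily weak signals.

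The bounds are worst-case statements, and the obstruction concerns nearly singular covariances. We have not optimized the powers of $M$, and the constant for random queries is not explicit. We do not bound the computational cost of the certificate. Beyond graph designs and generic designs, Theorem 1 gives an analytic criterion but no combinatorial one.

## Appendix A. Proofs of Main Statements

### A.1 Proof of Proposition 1

We represent a covariance as the Gram matrix of vectors $u_i\in\mathbb R^M$, so that $\sigma_\Sigma(x)=\|\sum_ix_iu_i\|$. Two elementary facts are used.

First, a unit vector can be sent to any other by a plane rotation, and that rotation moves no unit vector farther.

Second, suppose $n\le M$ vectors have Gram matrix $A$, and let $A'\succeq0$. The vectors can be given Gram matrix $A'$ by moving each at most
$$
(n\|A-A'\|_{\max})^{1/2}. \tag{2}
$$
To see this, write them as the columns of $OA^{1/2}$ with $O^\top O=I$, and replace this matrix by $OA'^{1/2}$. Then use $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

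We also use the cycle theorem of Barrett et al. (1993), in the form given by Laurent (1997). Numbers $\alpha_1,\dots,\alpha_n\in[0,\pi]$ are the consecutive angles of a cycle of unit vectors if and only if
$$
\sum_{i\in J}(\pi-\alpha_i)+\sum_{i\notin J}\alpha_i\ge\pi
\quad\text{for every }J\subseteq\{1,\dots,n\}\text{ of odd size}. \tag{3}
$$

**Lemma 1 (Moving a cycle).** *Let $A,A'$ be $n\times n$ correlation matrices, $n\ge3$. Put $\alpha_i=\arccos A_{i,i+1}$ and $\alpha_i'=\arccos A'_{i,i+1}$, with indices modulo $n$, and let $\eta=\sum_i|\alpha_i-\alpha_i'|$. Some correlation matrix $\widetilde A$ with cycle angles $\alpha'$ satisfies $\|\widetilde A-A\|_{\max}\le3n\eta$.*

*Proof.* Relabel cyclically so that $\beta_i=\min(\alpha_i',\pi-\alpha_i')$ is largest at $i=n$. Call the first $n-1$ angles the path angles, and the last one the closing angle.

*Correcting the path.* Start from unit vectors realizing $A$. For $i=1,\dots,n-1$, move $u_{i+1}$ through the angle $|\alpha_i-\alpha_i'|$ along a great circle containing $u_i$, so that their angle becomes $\alpha_i'$. Apply the same plane rotation to $u_{i+2},\dots,u_n$. This preserves the other path angles and changes any pairwise angle by at most $|\alpha_i-\alpha_i'|$.

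The resulting Gram matrix $A^1$ has the required path angles and satisfies $\|A^1-A\|_{\max}\le\eta$. Its closing angle $a$ is within $\eta$ of $a'=\alpha_n'$. If $a=a'$, we are done. Otherwise we may assume $a>a'$. Indeed, negating $u_1$ in every configuration replaces its angles by their supplements, and preserves $\eta$, the $\beta_i$ and entrywise distances.

*Comparing with an extreme configuration.* Among correlation matrices with the required path angles, let $A^0$ have the smallest closing angle $a_0$. Since $A'$ is a candidate, $a_0\le a'<a$. We claim that
$$
\|A^1-A^0\|_{\max}\le n(a-a_0). \tag{4}
$$
By changing the signs of vectors, we can replace any chosen path angles by their supplements. Using the same signs in both configurations preserves the left side of (4).

Suppose $a_0=0$. Choose signs that make the path angles equal to the $\beta_i$. In both configurations every pairwise angle then lies in $[0,n\beta_n]$. Since $\beta_n\le a'<a-a_0$ and cosine is 1-Lipschitz, (4) follows.

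Suppose $a_0>0$. Some inequality (3) with $n\notin J$ is tight at $A^0$, since otherwise $a_0$ could be decreased. Put $w_i=\pm u_i$, starting with $w_1=u_1$ and changing sign across exactly the edges in $J$. Since $|J|$ is odd, $w_n=-u_n$. The spherical path
$$
w_1,\dots,w_n,-w_1
$$
therefore has length $\pi$ for $A^0$ and length $\pi+a-a_0$ for $A^1$.

For $i<j\le n$, let $L_{ij}$ be the length of its portion from $w_i$ to $w_j$. This length is the same in both configurations. Replacing that portion by a shortest arc leaves a path between antipodal points, whose length is at least $\pi$. Hence the angle between $w_i$ and $w_j$ equals $L_{ij}$ for $A^0$, and lies in $[L_{ij}-(a-a_0),L_{ij}]$ for $A^1$. This proves (4).

*Closing the cycle.* Set
$$
\widetilde A=(1-t)A^1+tA^0,\qquad
t=\frac{\cos a'-\cos a}{\cos a_0-\cos a}=\frac{\int_{a'}^a\sin y\,dy}{\int_{a_0}^a\sin y\,dy}\in[0,1].
$$
This correlation matrix has all the required cycle angles. Sine is nonnegative and concave on $[a_0,a]$, so its average there is at least half its maximum. Thus $t\le2(a-a')/(a-a_0)$. By (4), $\|\widetilde A-A^1\|_{\max}\le2n\eta$, and the lemma follows. ∎

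**Upper bound.** Take $v,v'\in V$ within $\epsilon$ of each other, and $\Sigma\in F(v)$. Marginal variances lie in $[1/4,4]$. The standard deviations and edge correlations specified by $v$ and $v'$ therefore differ by at most $C\epsilon$. Normalize the Gram vectors of $\Sigma$ to unit length. We correct their edge correlations one block at a time.

For a clique on $n$ vertices, (2) gives displacement at most $C(n\epsilon)^{1/2}$. For a cycle, the inequality $|\arccos r-\arccos r'|\le3|r-r'|^{1/2}$ gives $\eta\le Cn\sqrt\epsilon$. Lemma 1 and (2) then give displacement at most $Cn^{3/2}\epsilon^{1/4}$.

Deleting the edges of a block leaves its vertices in distinct components of the graph. When a block vertex moves, apply the corresponding plane rotation to its whole component. This preserves every edge correlation outside the block and does not increase the displacement.

The sizes of the blocks that contain edges sum to at most $2M$. After processing them all and restoring the lengths prescribed by $v'$, we obtain a Gram matrix in $F(v')$. Every vector has moved by at most $CM^{3/2}\epsilon^{2/p}$. The same bound holds for the change in $\sigma(x)$ when $\|x\|_1\le1$. Apply this to a minimizer defining $\Gamma_{xz}(v)$, and then exchange $v$ and $v'$.

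**Lower bound.** Note that $\Gamma_{x0}(v)=-\max_{\Sigma\in F(v)}\sigma_\Sigma(x)$. Coordinates not mentioned below are independent with unit variance. All the matrices used belong to $\mathcal K$.

For $p=2$, compare $I$ with $(1+\epsilon)I$ at $x=e_1$. The standard deviations differ by at least $\epsilon/3$.

For $p=4$, give an edge $12$ correlation $1$ or $1-\epsilon$. At $x=(e_1-e_2)/2$, the standard deviation is identified and equals $0$ or $\sqrt{\epsilon/2}$.

For $p=8$, label a cycle block $1,\dots,n$, with $n\ge4$. For orthonormal $f_1,f_2,f_3$ and $0\le t\le1/2$, put
$$
u_1=f_1,\qquad u_4=\dots=u_n=f_2,\qquad
u_2=\frac{f_1}{\sqrt2}+\cos\Bigl(\frac\pi4+t\Bigr)f_2+\sqrt{\frac{\sin2t}{2}}\,f_3.
$$
Place $u_3$ on the shortest arc from $f_2$ to $u_2$, at angle $t$ from $f_2$. The correlations on edges $12$ and $23$ equal $1/\sqrt2$. Blocks are induced subgraphs, so the only queried correlation that depends on $t$ is $\cos t$, on edge $34$.

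At $t=0$, every realization of the fiber has $u_3=u_n\perp u_1$, and hence $u_2=(u_1+u_n)/\sqrt2$. The decision
$$
x=\tfrac13\bigl(e_2-(e_1+e_n)/\sqrt2\bigr)
$$
therefore has zero variance throughout that fiber. At $t=\sqrt\epsilon$, the query variances have changed by at most $\epsilon/2$. The $f_3$ component gives $\sigma(x)\ge\frac13\sqrt{t/2}\ge\epsilon^{1/4}/5$. ∎

### A.2 Proof of Proposition 2

We first find disjoint connected vertex sets $W_1,\dots,W_4$ with no edge between $W_3$ and $W_4$, and an edge between every other pair. Their existence follows from Kamiński et al. (2018, Lemma 5). We include a direct argument.

Let $G'$ be a block that is neither a clique nor a cycle. It is 2-connected and contains an induced path $i,b,j$. Let $P$ be a shortest path from $i$ to $j$ in $G'-b$. If $b$ has a neighbor in the interior of $P$, take that interior, $\{b\}$, $\{i\}$ and $\{j\}$.

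Otherwise $P$ and $b$ form an induced cycle $Z$ of length at least four. The graph $G'-Z$ is nonempty, and any component $Q$ of it has at least two neighbors on $Z$. If $Q$ is adjacent to every vertex of $Z$, take $Q,\{b\},\{i\},\{j\}$. If it misses a vertex $d$, split the path $Z-d$ into two subpaths that each contain a neighbor of $Q$. Take these subpaths, $Q$ and $\{d\}$.

Now assign a common unit vector to all vertices of each set, as follows.

| | $W_1$ (upper sign), $W_2$ (lower sign) | $W_3$ | $W_4$ |
|---|---|---|---|
| $T_s^+$ | $\sqrt{1-s^2}\,f_1\pm sf_2$ | $f_2$ | $f_2$ |
| $T_s^-$ | $\sqrt{1-2s^2}\,f_1\pm\sqrt2\,sf_2$ | $(f_2+f_3)/\sqrt2$ | $(f_2-f_3)/\sqrt2$ |

Give the remaining vertices further orthonormal vectors. Let $T_s^\pm$ be the Gram matrices, and put $\Sigma^\pm_{s,\lambda}=(1-\lambda)T_s^\pm+\lambda I$. All query variances lie in $[3/4,2]$.

In both $T_s^+$ and $T_s^-$, the set $W_3\cup W_4$ has correlation $s$ with $W_1$ and $-s$ with $W_2$. The only queried entries that differ join $W_1$ to $W_2$, where they equal $1-2s^2$ and $1-4s^2$. This proves part 1.

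Choose $k\in W_3$ and $l\in W_4$. For any correlation matrix,
$$
R(z)-R(x)=\sigma(z)-0.85.
$$
At $\Sigma^-_{s,\lambda}$ we have $\sigma(z)=1/\sqrt2$, and at $\Sigma^+_{0,0}$ we have $\sigma(z)=1$. The rest of part 2 follows from part 3.

Let $s>0$, and realize any member of the fiber of $\Sigma^+_{s,\lambda}$ by unit vectors $u_i$. An edge inside one of the four sets joins vectors at distance $\sqrt{2\lambda}$. The vectors of each set therefore have diameter at most $r=M\sqrt{2\lambda}\le s/100$.

Choose an edge $ab$ with $a\in W_1$ and $b\in W_2$. Then $\|u_a-u_b\|\le\sqrt{4s^2+2\lambda}\le2s+r$. The edges between the sets and the diameter bound give, for $j\in\{k,l\}$,
$$
\langle u_j,u_a\rangle\ge(1-\lambda)s-2r\ge s-3r,\qquad
\langle u_j,u_b\rangle\le-s+3r.
$$
By Cauchy–Schwarz against $u_a-u_b$,
$$
\sigma(z)=\Bigl\|\frac{u_k+u_l}{2}\Bigr\|\ge\frac{2s-6r}{2s+r}\ge\frac{194}{201}>0.95. \tag{5}
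$$
This proves part 3. ∎

### A.3 Proof of Corollary 1

The upper-bound construction in Appendix A.1 uses no lower bound on pair-sum variances. For a clique-cactus, the sets of correlation completions are therefore continuous in Hausdorff distance. They are compact and convex, so their unique elements of least Frobenius norm vary continuously.

For any other graph, (5) with $r=0$ shows that the data of $T_s^+$ force $\Sigma_{kl}=1$ when $s>0$. Negating the vectors of $W_4$ gives data that force $\Sigma_{kl}=-1$. These two partial matrices have the same limit as $s\downarrow0$, and no completion rule is continuous there. ∎

### A.4 Proof of Proposition 3

We begin with a mixing bound in the style of Robinson (1975), valid for any $S$. Choose $\kappa>0$ so that each $w$ in the range of $\Phi$ has a symmetric preimage of norm at most $\kappa\|w\|_\infty$. Suppose $\|v-v'\|_\infty\le\epsilon$, $\Sigma\in F(v)$, and $\Sigma^\circ\in F(v')$ satisfies $\Sigma^\circ\succeq\lambda I$ with $\lambda\ge0$. Then
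$$
\operatorname{dist}(\Sigma,F(v'))\le\kappa\epsilon+\frac{\kappa\epsilon}{\lambda+\kappa\epsilon}\|\Sigma^\circ-\Sigma\|. \tag{6}
$$
Indeed, take $E$ with $\Phi(E)=v'-v$ and $\|E\|\le\kappa\epsilon$. For $t=\kappa\epsilon/(\lambda+\kappa\epsilon)$, the matrix $(1-t)(\Sigma+E)+t\Sigma^\circ$ is positive semidefinite and lies in $F(v')$.

**Step 1: two generic properties.** We show that almost every $(q_1,\dots,q_m)$ satisfies the following.

(G1) Any $M$ of the queries are linearly independent.

(G2) If $\Omega=\sum_iw_iq_iq_i^\top$ has at least $M$ nonzero coefficients $w_i$, no nonzero symmetric $H$ satisfies both $\Phi(H)=0$ and $\Omega H=0$.

Both properties are invariant under rescaling the queries, so we may use Lebesgue measure on $\mathbb R^{Mm}$. Property (G1) holds almost everywhere.

The configurations that satisfy (G1) but violate (G2) form a semialgebraic set. If it had positive measure, it would contain an open set. Semialgebraic choice and stratification (Bochnak et al., 1998) would then give violating pairs $(w,H)$ that are continuously differentiable functions of the queries on a smaller open set.

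Differentiate $\Omega H=0$ in an arbitrary direction $(\dot q_i)$ to obtain $\dot\Omega H+\Omega\dot H=0$. Let $P$ be the orthogonal projector onto the range of $H$ at the base point. Then $P\Omega=0$ and $HP=H$. Multiplying by $P$ on the left and taking traces gives
$$
0=\operatorname{tr}(\dot\Omega H)=\sum_i\dot w_i\,q_i^\top Hq_i+2\sum_iw_i\,\dot q_i^\top Hq_i.
$$
The first sum vanishes because $\Phi(H)=0$. The direction was arbitrary, so $w_iHq_i=0$ for every $i$. Thus $H$ annihilates $M$ independent vectors, contradicting $H\ne0$.

**Step 2: a uniform inequality.** Fix $S$ satisfying (G1) and (G2). Let $\mathcal W$ be the compact set of positive semidefinite, trace-one matrices in $\operatorname{span}\{q_iq_i^\top\}$. We claim that there are $\tau>0$ and $C_S$ such that
$$
\|H\|\le C_S\bigl(\|\Omega H\|+\|\Phi(H)\|_\infty\bigr)\quad\text{for all symmetric }H, \tag{7}
$$
whenever $\Omega\in\mathcal W$ and $\operatorname{tr}(\Omega\Sigma)\le\tau$ for some $\Sigma\in\mathcal K$.

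If not, compactness gives $\Omega\in\mathcal W$, $\Sigma\in\mathcal K$ and $H\ne0$ with
$$
\operatorname{tr}(\Omega\Sigma)=0,\qquad \Omega H=0,\qquad \Phi(H)=0.
$$
Write $\Omega=\sum_iw_iq_iq_i^\top$. By (G2), fewer than $M$ coefficients are nonzero, and by (G1) their queries are independent. Positive semidefiniteness gives $\Omega\Sigma=0$, that is, $\sum_iw_iq_i(\Sigma q_i)^\top=0$. Hence $\Sigma q_i=0$ whenever $w_i\ne0$. Since $\Omega\ne0$, this contradicts $q_i^\top\Sigma q_i\ge1/4$.

**Step 3: comparing fibers.** Let $v,v'\in V$ be within $\epsilon\le1$, and let $\Sigma\in F(v)$. Choose $\Sigma^\circ\in F(v')$ to maximize the smallest eigenvalue, and call that eigenvalue $\lambda$. If $\lambda>\tau$, then (6) gives $\operatorname{dist}(\Sigma,F(v'))\le C_S\epsilon$.

Suppose $\lambda\le\tau$. The matrix $\Sigma^\circ$ also maximizes the concave function $\lambda_{\min}$ on the affine space $\Phi^{-1}(v')$. Some supergradient there is orthogonal to $\ker\Phi$. Such a supergradient is a matrix $\Omega\in\mathcal W$ with $\operatorname{tr}(\Omega\Sigma^\circ)=\lambda$. With $E$ as above,
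$$
\operatorname{tr}(\Omega\Sigma)=\lambda-\operatorname{tr}(\Omega E)\le\lambda+\kappa\epsilon.
$$
For $A\succeq0$ we have $\|\Omega A\|^2\le\|\Omega\|\,\|A\|\operatorname{tr}(\Omega A)$. Applying this to $\Sigma$ and $\Sigma^\circ$, and then using (7), gives
$$
\|\Sigma^\circ-\Sigma\|\le C_S\sqrt{\lambda+\kappa\epsilon}.
$$
Now (6) yields $\operatorname{dist}(\Sigma,F(v'))\le C_S\sqrt\epsilon$.

The same bound holds with $v$ and $v'$ exchanged. Finally, $|\sigma_\Sigma(x)-\sigma_{\Sigma'}(x)|\le\|\Sigma-\Sigma'\|^{1/2}$ for $\|x\|_1\le1$, which gives the proposition. ∎

### A.5 Proof of Theorem 1

**Lemma 2 (Change of measure).** *Assume all models below belong to $\Theta$ and have the same mean, and that $x$ is not optimal at $\theta'$.*

*(i) Suppose $\theta$ has covariance at least $\lambda I$, satisfies $\Delta_S(x;\theta)\ge\Delta>0$, and has query variances within $\epsilon$ of those of $\theta'$. Then*
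$$
N_S(\Delta,\delta;\lambda)\ge\frac{\log(1/\delta)}{32\epsilon^2}.
$$

*(ii) Suppose $\mathcal X=\{x,z\}$, $\Delta_S(x;\theta_j)>0$ for all $j$, and the query variances of $\theta_j$ converge to those of $\theta'$. At $\theta'$, every $\delta$-correct procedure returns $\mathsf U$ with probability at most $\delta$, and $\bot$ with probability at least $1-2\delta$.*

*Proof.* For variances $a,b\ge1/4$,
$$
\operatorname{KL}\bigl(\mathcal N(m,a)\,\|\,\mathcal N(m,b)\bigr)\le\frac{(a-b)^2}{2ab}\le8(a-b)^2.
$$
By the chain rule, the first $N$ rounds of any adaptive procedure have divergence at most $8N\epsilon^2$ when the query variances differ by at most $\epsilon$.

In (i), the event of returning $x$ within the budget $N$ has probability at least $1-\delta$ at $\theta$ and at most $\delta$ at $\theta'$. Data processing gives
$$
8N\epsilon^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\tfrac14\log(1/\delta).
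$$

In (ii), both $z$ and $\mathsf U$ are errors at $\theta_j$. For fixed $N$, Pinsker's inequality shows that the laws of the first $N$ rounds converge in total variation. The probability at $\theta'$ of returning $z$ or $\mathsf U$ by round $N$ is therefore at most $\delta$. Let $N\to\infty$. The only other answer is $x$, which is an error at $\theta'$ and also has probability at most $\delta$. ∎

**(a) implies (b) and the rate.** The function $\Gamma_{xz}(v)$ is Lipschitz in $(x,z)$, uniformly in $v$. Under (a) it is jointly continuous on a compact set, so $\omega_S(\epsilon)\to0$ as $\epsilon\downarrow0$. Comparing $I$ with $(1+\epsilon)I$, at $z=0$ and $x=q/\|q\|_1$ for some $q\in S$, gives $\omega_S(\epsilon)\ge c_S\epsilon$ for $\epsilon\le1$.

By the Tarski–Seidenberg theorem, $\omega_S$ is semialgebraic. A positive semialgebraic function is asymptotic at zero to a constant times a rational power (Bochnak et al., 1998). Thus $\omega_S(\epsilon)\sim a\epsilon^\gamma$ for some $a>0$ and rational $\gamma\in(0,1]$. Put $p=2/\gamma$.

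For small $\Delta$, take $\epsilon=c_S\Delta^{1/\gamma}$ in Section 5. The right side of (1) is then below $\Delta$, which proves the upper bound. Since the budget is nonincreasing in $\Delta$, (b) follows.

For the lower bound, suppose $\omega_S(\epsilon)>\Delta$. There are $x\ne z$ and $v,v'$ within $\epsilon$ such that $\Gamma_{xz}(v)-\Gamma_{xz}(v')>\Delta$. Take $\mathcal X=\{x,z\}$ and choose $\mu$ with $(z-x)^\top\mu=\Delta-\Gamma_{xz}(v)$. The margin of $x$ on $F(v)$ is $\Delta$, while $x$ is not optimal at a minimizer defining $\Gamma_{xz}(v')$. By Lemma 2(i),
$$
\omega_S(\epsilon)>\Delta\quad\Longrightarrow\quad N_S(\Delta,\delta)\ge\frac{\log(1/\delta)}{32\epsilon^2}. \tag{8}
$$
Taking $\epsilon=C_S\Delta^{1/\gamma}$ gives the matching lower bound.

**(b) implies (c).** Apply (b) with $\Delta=|\Delta_S(\theta)|$, and note that $1-\delta>\delta$.

**(c) implies (a).** Suppose some $\Gamma_{xz}$ is discontinuous at $v$. Then $x\ne z$, and there are $v_j\to v$ with $\Gamma_{xz}(v_j)\to g\ne\Gamma_{xz}(v)$. Along a subsequence, minimizers $\Sigma_j\in F(v_j)$ converge to some $\Sigma^+\in F(v)$ with $\sigma_{\Sigma^+}(z)-\sigma_{\Sigma^+}(x)=g$. Hence
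$$
h=\tfrac12\bigl(g-\Gamma_{xz}(v)\bigr)>0.
$$
Let $\Sigma^-$ be a minimizer in $F(v)$. Take $\mathcal X=\{x,z\}$ and choose $\mu$ with $(z-x)^\top\mu=h-g$. The risk contrast equals $\pm h$ at $\Sigma^\pm$, so $(\mu,\Sigma^-)$ is unidentifiable. On the other hand, $\Delta_S(x;(\mu,\Sigma_j))\to h>0$. Lemma 2(ii), applied to the tail of this sequence, shows that (c) fails. ∎

### A.6 Proofs of Theorems 2, 3 and 4

**Theorem 3.** Use the decisions and mean of Proposition 2.

For part (a), the matrices $\Sigma^+_{0,0}$ and $\Sigma^-_{0,0}$ lie in one fiber. Their contrasts show that its margin is below $-0.1$. As $s\downarrow0$, the query variances of $\Sigma^+_{s,0}$ converge to those of $\Sigma^-_{0,0}$, while the margin of $x$ stays above $0.1$. Apply Lemma 2(ii).

For the lower bound in part (b), take $s=100M\sqrt{2\lambda}\le1/4$. Apply Lemma 2(i) to $\Sigma^\pm_{s,\lambda}$, with $\epsilon=2s^2=4\cdot10^4M^2\lambda$.

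For the upper bound, write $S=S_G$, and suppose $\Sigma^\star\succeq\lambda I$ and $\kappa\epsilon\le\lambda/2$. If $v\in V$ is within $\epsilon$ of $v^\star=\Phi(\Sigma^\star)$, then $F(v)$ contains a matrix $\Sigma^\star+E\succeq\lambda I/2$. Inequality (6), used in both directions, bounds the Hausdorff distance between the two fibers by $C_S\epsilon/\lambda$. Therefore
$$
|\Gamma_{xz}(v)-\Gamma_{xz}(v^\star)|\le C_S\sqrt{\epsilon/\lambda}.
$$
By the first inequality in (1), the rule resolves the instance with $\epsilon=c_S\lambda\Delta^2$. ∎

**Theorem 2.** For a clique-cactus, take $\epsilon=(c\Delta M^{-3/2})^{p/2}$. Proposition 1 makes the right side of (1) smaller than $\Delta$. Since $|S_G|\le M^2$, the rule attains the stated upper bound.

For the lower bound, take $\epsilon=(6\Delta)^{p/2}\le1/4$. Proposition 1 gives $\omega_{S_G}(\epsilon)>\Delta$, so (8) applies.

For any other graph, $N_{S_G}(\Delta,\delta)\ge N_{S_G}(\Delta,\delta;\lambda)$ for every $\lambda>0$. Let $\lambda\downarrow0$ in Theorem 3(b). ∎

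**Theorem 4.** Almost surely, Proposition 3 gives condition (a) of Theorem 1, with $\gamma\ge1/4$ in its proof. Hence $p=2/\gamma\le8$. ∎
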